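# A Universal Information Bound For The Joint Model of Survival and Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a marker and an event time are linked through Gaussian random effects, the profile likelihood estimator of the baseline hazard is available only as the solution of an implicit equation. In this paper we ask how strong the feedback in that equation can be. It is controlled by one number, the variance $v$ of the log hazard that a subject's measurements leave unexplained. In every direction, the observed data keep at least a fraction $\kappa(v)\ge 1/(1+4v)$ of the complete-data Fisher information about the hazard. This holds for any baseline hazard, independent censoring, length of follow-up and dimension of the random effects, and it has a global form for the Kullback–Leibler divergence. The constant is explicit, and is asymptotically optimal both as $v\to0$ and as $v\to\infty$. We also show that the implicit equation has exactly one solution for every data set, and we bound the rate of its iteration. In the usual designs, the explicit score obtained by ignoring the feedback is efficient only when the marker has no effect on the hazard. We bound its error and correct it by a geometric series.

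## 1 Introduction

Clinical studies often follow a marker, measured with error, until an event ends the follow-up. The joint model of Faucett and Thomas (1996) and Wulfsohn and Tsiatis (1997) describes the marker by a linear mixed model and places its true value in a Cox model. In the EM algorithm the baseline hazard is updated by a Breslow formula. The denominator of this formula is a posterior expectation, which itself depends on the baseline hazard. The profile estimator is therefore an implicit function.

Asymptotic theory for such models was developed by Zeng and Cai (2005), Dupuy, Grama and Mesbah (2006) and Zeng and Lin (2010). These authors invert the information operator on a finite study period by qualitative arguments, which give no numerical bound on the inverse. Hirose (2016) differentiates implicit profile estimators under the hypothesis that the defining map is a contraction. Mohammad, Hirose, Surya and Yao (2021) avoid differentiating the implicit function. They obtain an explicit score, in which the posterior is held fixed, and identify it with the efficient score. On the other hand, Hsieh, Tseng and Wang (2006) warned that neglecting the implicit dependence makes standard errors too small, and Xu, Baines and Wang (2014) proposed numerical differentiation as a remedy. Outer products of subject-level profile scores remain in use in software (Hickey et al., 2018; Li et al., 2026).

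All of these matters depend on the derivative of the Breslow map, which is the fraction of missing information of Dempster, Laird and Rubin (1977). To our knowledge it has not been bounded in this model. For missing covariates one relies on a positive probability of complete observation (see Nan, Emond and Wellner, 2004), but a random effect is never observed. General convergence rates for EM take as a hypothesis either a bound on the missing information (Kunstner, Kumar and Schmidt, 2021) or a functional inequality (Caprio and Johansen, 2024).

In this paper we prove that the fraction of missing information about the hazard never exceeds $4v/(1+4v)$ (Theorem-2). The implicit function is unique (Theorem-1), and its iteration has a local rate that does not deteriorate with the sample size (Theorem-3). We then bound the error of the explicit score (Theorem-4) and determine when it vanishes (Theorem-5). The last result shows that the efficiency statement in Theorem-1 of Mohammad et al. (2021) needs a correction term.

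Two tools are borrowed. Concavity of integrated log-likelihoods is a classical use of the theorem of Prékopa (1973); see Burridge (1981). The linearization of the Prékopa–Leindler inequality is due to Bobkov and Ledoux (2000); see also Cordero-Erausquin (2017). The new step is to apply the resulting inequality only to the last stretch of each subject's follow-up. Lack of memory then makes the bound uniform in time.

Section-2 defines the model and Section-3 gives the results. Section-4 applies them to the random intercept model and proves their sharpness. Section-5 is a short discussion. The proofs of Theorems 2–5 are in the Supplementary Materials at the end.

## 2 Joint Model of Survival and Longitudinal Data

We describe one subject, and add a subscript $i$ for $n$ independent copies. The *design* consists of:

- baseline covariates $w$;
- measurable, locally bounded covariate paths $x(t)$ and $z(t)$;
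- visit times $0\le s_1\le s_2\le\cdots$, finitely many in each bounded interval;
- a censoring time $C\in(0,\infty]$.

Their joint law is arbitrary. The measurements are
$$y_j=m(s_j)+\varepsilon_j,\qquad m(t)=x(t)'\beta+z(t)'b,$$
where $b\sim N(0,D)$, $D$ is positive definite, and the $\varepsilon_j$ are independent $N(0,\sigma^2)$.

For a cumulative baseline hazard $\Lambda$, the log relative risk and the subject's cumulative hazard are
$$X(t)=\gamma'w+\alpha m(t),\qquad A(t)=\int_0^te^{X(s)}d\Lambda(s).$$
The event time is $T^*=\inf\{t:A(t)\ge\mathcal E\}$, where $\mathcal E$ is standard exponential. The design, $b$, the errors and $\mathcal E$ are independent. The parameter $\theta$ collects $\alpha,\beta,\gamma,\sigma$ and the distinct entries of $D$.

Put $T=\min(T^*,C)$, $\delta=1\{T^*\le C\}$ and $Y(t)=1\{T\ge t\}$. The observation $O$ consists of $T$, $\delta$, the covariates up to $T$, and the $\nu$ visits and measurements made by then. Let
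$$Q=\sigma^{-2}\sum_{j\le\nu}z(s_j)z(s_j)',\qquad \Sigma=(D^{-1}+Q)^{-1}.$$
Then $\alpha^2z(t)'\Sigma z(t)$ is the prediction variance of $X(t)$ in the linear mixed model alone.

## 3 Estimation

The likelihood is
$$L(\theta,\Lambda)=\prod_{i=1}^n\int\{\lambda(T_i)e^{X_i(T_i)}\}^{\delta_i}e^{-A_i(T_i)}\,p(y_i|b_i;\theta)\,p(b_i;\theta)\,db_i,$$
where $\lambda$ is the density of $\Lambda$, or its jump size when $\Lambda$ is a step function. The posterior density of $b$ given $O$ is proportional to $e^{-V(b)}$, where
$$V(b)=\tfrac12b'\Sigma^{-1}b-\zeta'b+A(T)\tag{3.1}$$
and $\zeta=\delta\alpha z(T)+\sigma^{-2}\sum_{j\le\nu}z(s_j)\{y_j-x(s_j)'\beta\}$. We write $E_b$, $\mathrm{Var}_b$ and $\mathrm{Cov}_b$ for posterior moments. Integrals against $dA$ are over $[0,T]$.

Define
$$M(h)=\delta h(T)-\int h\,dA,\qquad \phi(u)=e^u-1-u,\qquad \psi(u)=\min\{\phi(u),u^2/2\}.$$
The function $\psi$ is convex, since $\psi''(u)=\min(1,e^u)$. Multiplying the hazard by $e^{h(t)}$ changes the subject's log-likelihood by
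$$\ell(h)=\log E_b\exp\Big\{M(h)-\int\phi(h)\,dA\Big\}.\tag{3.2}$$

**Lemma-1:** Fix $O$, $\theta$, $\Lambda$, and $v>0$ such that $\alpha^2z(t)'\Sigma z(t)\le v$ on $[0,T]$. Let $\omega(t,b)\in[0,1)$ be a measurable weight with
$$\int\frac{\omega}{1-\omega}\,dA\le\frac1v\quad\text{for every }b.\tag{3.3}$$
Then every bounded measurable function $h$ on $[0,T]$ satisfies
$$\ell(h)\le E_bM(h)-E_b\int\omega\,\psi(h)\,dA,\tag{3.4}$$
$$E_b\int h^2dA-\mathrm{Var}_bM(h)\ge E_b\int\omega h^2dA.\tag{3.5}$$

**Proof:** Put $q=\omega/(1-\omega)$. We first show that, for real numbers $h$ and $g$,
$$\phi(h+g)+\tfrac12qg^2\ge\omega\psi(h).\tag{3.6}$$
We may assume $\omega>0$. Since $\omega h=\omega(h+g)+(1-\omega)(-qg)$, convexity of $\psi$ gives
$$\psi(\omega h)\le\omega\{\phi(h+g)+\tfrac12qg^2\}.$$
Also $\psi(\omega h)\ge\omega^2\psi(h)$, because $\psi(u)/u^2=\int_0^1(1-s)\min(1,e^{su})\,ds$. This proves (3.6).

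Now let $V_1(b)=V(b)+\int(e^h-1)dA-\delta h(T)$, so that $e^{\ell(h)}=\int e^{-V_1}/\int e^{-V}$. Replacing $b$ by $b+u$ multiplies $dA$ by $e^g$, where $g(t)=\alpha z(t)'u$. Hence, with $A$ and $M$ evaluated at $b$,
$$V_1(b+u)-V(b)-\nabla V(b)'u=\tfrac12u'\Sigma^{-1}u+\int\phi(h+g)\,dA-M(h).$$
By Cauchy–Schwarz, $g^2\le v\,u'\Sigma^{-1}u$. So (3.3) gives $u'\Sigma^{-1}u\ge\int qg^2dA$. By (3.6), the right side above is at least
$$W(b):=\int\omega\psi(h)\,dA-M(h).$$
As $V$ is convex, it follows that whenever $b=(1-s)b_0+sb_1$ and $0<s<1$,
$$(1-s)V(b_0)+sV_1(b_1)\ge V(b)+sW(b).$$

The Prékopa–Leindler inequality states that nonnegative measurable functions with $f((1-s)b_0+sb_1)\ge f_0(b_0)^{1-s}f_1(b_1)^s$ for all $b_0,b_1$ satisfy $\int f\ge(\int f_0)^{1-s}(\int f_1)^s$. Applied to $e^{-V-sW}$, $e^{-V}$ and $e^{-V_1}$, it yields
$$\ell(h)\le s^{-1}\log E_be^{-sW}.$$
Here $|W|$ is at most a constant times $1+A(T)$, and $E_be^{A(T)}<\infty$ by (3.1). Letting $s\downarrow0$ gives (3.4).

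Finally, replace $h$ by $\epsilon h$. By (3.2),
$$\ell(\epsilon h)=\epsilon E_bM(h)-\tfrac12\epsilon^2\Big\{E_b\int h^2dA-\mathrm{Var}_bM(h)\Big\}+o(\epsilon^2).$$
Comparing second-order terms in (3.4) gives (3.5). ∎

### 3.1 EM Algorithm

#### Baseline Hazard Estimation

Let $t_k$ be the distinct event times, with multiplicities $d_k$. Let $\Lambda$ have jumps $e^{\eta_k}$ at these times, and write $\ell_n(\eta)=\log L(\theta,\Lambda)$. At fixed $\theta$, one E-step and one M-step replace $\eta$ by $\Psi(\eta)$, where
$$\exp\Psi_k(\eta)=\frac{d_k}{\sum_iY_i(t_k)E_be^{X_i(t_k)}}.\tag{3.7}$$
The posterior on the right is computed at $(\theta,\eta)$. The implicit function $\hat\Lambda_{\theta,F_n}$ of Mohammad et al. (2021), where $F_n$ is the empirical distribution, is defined by $\eta=\Psi(\eta)$.

**Theorem-1:** For every $\theta$ and every data set with at least one event:

1. The map $\Psi$ has exactly one fixed point $\hat\eta$. It maximizes $\ell_n$ and is a smooth function of $\theta$.
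2. The iteration $\eta\mapsto\Psi(\eta)$ converges to $\hat\eta$ from every starting value.
3. The Jacobian $K_n$ of $\Psi$ at $\hat\eta$ has all its eigenvalues in $[0,1)$.

**Proof:** The Gaussian tails permit differentiation under the integrals. Identifying a vector $h$ with a function on the event times, we get
$$\partial_k\ell_n=d_k\{1-e^{\eta_k-\Psi_k(\eta)}\},\qquad -h'\nabla^2\ell_n\,h=\sum_i\Big\{E_b\int h^2dA_i-\mathrm{Var}_bM_i(h)\Big\}.\tag{3.8}$$
Take any $v$ that is valid for the sample, and apply (3.5) with $\omega=[1+v\{1+A(T)\}]^{-1}$. This shows that the Hessian is negative definite.

Each factor of $L$ is bounded in $\eta$. The factor of a subject who fails at $t_k$ is at most a constant times
$$\int e^{\eta_k+X(t_k)}\exp\{-e^{\eta_k+X(t_k)}\}\,p(b;\theta)\,db,$$
which tends to zero as $|\eta_k|\to\infty$. So $\ell_n$ has compact upper level sets and exactly one stationary point. By (3.8), stationary points are the same as fixed points. Smoothness follows from the implicit function theorem.

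The EM inequality reads
$$\ell_n(\Psi(\eta))-\ell_n(\eta)\ge\sum_kd_k\,\phi\{\eta_k-\Psi_k(\eta)\}.$$
The iterates therefore stay in a compact set, and every limit point is a fixed point. This proves part 2.

At $\hat\eta$ we have $\sum_iE_b\int h^2dA_i=\sum_kd_kh_k^2$ and $-\nabla^2\ell_n=\mathrm{diag}(d)(1-K_n)$. Thus $\mathrm{diag}(d)K_n$ is symmetric, and
$$\sum_kd_kh_k(K_nh)_k=\sum_i\mathrm{Var}_bM_i(h).\tag{3.9}$$
For $h\ne0$ this is nonnegative and smaller than $\sum_kd_kh_k^2$, which proves part 3. ∎

### 3.2 Score Functions

Expectations are now taken at the true value $(\theta_0,\Lambda_0)$, under the assumptions listed in Section 3.3. Let $\mathcal F$ be generated by the design, $b$ and all the errors. For $\mathcal F$-measurable processes $f,g$ with the relevant moments, the usual counting process identities (Fleming and Harrington, 1991) are
$$E[\delta f(T)]=E\int f\,dA,\qquad E[M(f)|\mathcal F]=0,\qquad E[M(f)M(g)]=E[\delta f(T)g(T)].\tag{3.10}$$

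A *direction* $h(t)$ is a measurable function of $t$, of $w$, and of the covariates and measurements recorded before $t$. Put
$$\langle g,h\rangle=E[\delta g(T)h(T)],\qquad Bh=E_bM(h).$$
Then $Bh$ is the score for multiplying the hazard by $e^{\epsilon h}$. Its information is $E(Bh)^2$, and would be $\|h\|^2$ if $b$ were observed.

The nonrandom directions of finite norm perturb the baseline hazard. They form the space $L^2(\mu)$, where
$$d\mu=L_0\,d\Lambda_0,\qquad L_0(t)=E[Y(t)e^{X(t)}].$$
On this space the population version of the Jacobian (3.9) is the operator $K$ defined by $\langle g,Kh\rangle=E\,\mathrm{Cov}_b\{M(g),M(h)\}$. Explicitly,
$$(Kh)(t)=L_0(t)^{-1}E\Big[Y(t)\,\mathrm{Cov}_b\Big\{e^{X(t)},\int h\,dA\Big\}\Big].$$
By (3.10), $1-K$ is the information operator:
$$E[Bg\,Bh]=\langle g,(1-K)h\rangle.\tag{3.11}$$

Let $\dot X=\partial X/\partial\theta$ and $L_1(t)=E[Y(t)\dot X(t)e^{X(t)}]$. Define
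$$U^*=M(\dot X-L_1/L_0)+\partial_\theta\log p(y|b;\theta)+\partial_\theta\log p(b;\theta),\qquad S^*=E_bU^*.$$
This $S^*$ is the explicit score of Mohammad et al. (2021, equation (3.15) and Theorem-1). The efficient score $S_{\rm eff}$ is the residual of the score for $\theta$ after projection on the closure of $\{Bh:h\in L^2(\mu)\}$. Equivalently, it is the residual of $S^*$. We compare the three matrices
$$I=E[S_{\rm eff}S_{\rm eff}'],\qquad J=E[S^*S^{*\prime}],\qquad I_c=E[U^*U^{*\prime}].$$
The last is the efficient information when $b$ is observed.

### 3.3 The Information Bound

**Assumptions:**

**A1:** $\Lambda_0$ is absolutely continuous and finite on $[0,\infty)$, $T<\infty$ almost surely, and $P(\delta=1)>0$.

**A2:** For a constant $v>0$, almost surely $\alpha^2z(t)'\Sigma z(t)\le v$ for all $t\le T$.

**A3:** $E[\delta|\dot X(T)|^2]<\infty$ and $E\sum_{j\le\nu}\{1+|x(s_j)|^2\}<\infty$.

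**A4:** $C\le\tau<\infty$ and $P(T=\tau)>0$. The paths $x,z$ are left-continuous. Their suprema and total variations on $[0,\tau]$, as well as $|w|$ and $\nu$, are bounded by a constant.

Since $\Sigma\le D$, A2 holds whenever $z$ is bounded. Only Theorem-3 uses A4.

Let $\xi>1$ be the solution of $\xi-1-\log\xi=1/(2v)$, and define
$$\kappa=\kappa(v)=(1-1/\xi)^2.$$
From $\log\xi\ge1-1/\xi$ we get $4v\ge2\xi/(\xi-1)^2>1/\kappa-1$. Moreover $\xi\sim1/(2v)$ as $v\to0$, and $(\xi-1)^2\sim1/v$ as $v\to\infty$. Hence
$$\kappa\ge\frac1{1+4v},\qquad 1-\kappa\sim4v\ \ (v\to0),\qquad \kappa\sim\frac1v\ \ (v\to\infty).\tag{3.12}$$

**Theorem-2:** Assume A1 and A2.

1. Let $h$ be a direction with $E[\delta|h(T)|]<\infty$ and $\int_0^te^hd\Lambda_0<\infty$ for all $t$. Let $P_h$ be the law of $O$ when the hazard is multiplied by $e^h$. Then
$$\kappa\,E[\delta\psi\{h(T)\}]\le KL(P_0\|P_h)\le E[\delta\phi\{h(T)\}].$$
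2. Every direction of finite norm satisfies
$$\kappa\|h\|^2\le E(Bh)^2\le\|h\|^2.$$
In particular, on $L^2(\mu)$,
$$\|K\|\le1-\kappa\le\frac{4v}{1+4v},\qquad \|(1-K)^{-1}\|\le1+4v.$$

**Remark:** The upper bound in part 1 is the complete-data divergence. When $h\le0$ we have $\psi(h)=\phi(h)$, so hiding $b$ preserves a fraction $\kappa$ of that divergence, however large $|h|$ is.

**Theorem-3:** Assume A1, A2 and A4. Suppose that $\theta_n\to\theta_0$ and $\sup_{t\le\tau}|\hat\Lambda_{\theta_n,F_n}(t)-\Lambda_0(t)|\to0$ in probability. Then the largest eigenvalue $\rho_n$ of $K_n$ at $\theta_n$, which is the local rate of the iteration (3.7), satisfies
$$\rho_n\le1-\kappa+o_p(1).$$

To correct the explicit score, define the vector function
$$r(t)=L_0(t)^{-1}E\big[Y(t)\,\mathrm{Cov}_b\{e^{X(t)},U^*\}\big].$$
For $j\ge0$, with operators acting on each coordinate, put
$$S_j=S^*-B\sum_{l=0}^{j-1}K^lr,\qquad J_j=E[S_jS_j'],\qquad G_j=\int(K^jr)(K^jr)'d\mu.$$
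Thus $S_0=S^*$ and $J_0=J$. None of these quantities requires inverting an operator. Matrix inequalities below are in the positive semidefinite order.

**Theorem-4:** Assume A1–A3.

1. The efficient score is $S_{\rm eff}=S^*-B\sum_{l\ge0}K^lr$. For every $j\ge0$,
$$G_j\le J_j-I\le\kappa^{-1}G_j,\qquad J_j-I\le(1-\kappa)^{2j+1}(I_c-I).$$
2. The blocks belonging to $\gamma$ satisfy
$$\kappa(I_c)_{\gamma\gamma}\le I_{\gamma\gamma}\le J_{\gamma\gamma}\le\frac{(1+\kappa)^2}{4\kappa}I_{\gamma\gamma}\le\Big(1+\frac{4v^2}{1+4v}\Big)I_{\gamma\gamma}.$$

The next result covers the usual designs, such as a random intercept and slope with matching fixed effects.

**Theorem-5:** Assume A1–A3. Suppose that $z(t)$ is nonrandom and is a subvector of $x(t)$. Suppose also that, with positive probability, $Q\ne0$ and $\int_0^Tzz'd\Lambda_0$ is nonsingular. Then $S^*=S_{\rm eff}$ if and only if $\alpha=0$.

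**Remark:** At the fixed point, $\sum_iE_bM_i(h)=0$ for every function $h$ of time. The sample version of $S^*$ therefore sums to the exact gradient of the profile log-likelihood. The estimating equation is correct, and Theorems 4 and 5 affect only the variance attached to its solution.

## 4 Application

The table gives rounded values of the constants. The last row bounds the ratio of the efficient standard error for $\gamma$ to the one computed from $J$, when the other components of $\theta$ are known.

| $v$ | 0.05 | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
| $\kappa$ | 0.86 | 0.77 | 0.61 | 0.47 | 0.33 | 0.22 |
| $(1+\kappa)/(2\sqrt\kappa)$ | 1.003 | 1.009 | 1.032 | 1.074 | 1.156 | 1.301 |

To examine sharpness, take $m(t)=\beta+b$, $\alpha\ne0$ and $\Lambda_0(t)=t$. Let there be $p\ge1$ measurements, all at time zero, with mean $\bar y$. Unless stated otherwise there are no baseline covariates and no censoring. Then
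$$\Sigma=(1/D+p/\sigma^2)^{-1},\qquad v=\alpha^2\Sigma.$$
Put $R=1-\Sigma/D$. The prediction error $\tilde b=b-R(\bar y-\beta)$ is $N(0,\Sigma)$ and independent of the measurements. Let $\hat M=B1$ be the martingale residual, and let $\chi=E\hat M^2$. The identity $E_b\nabla V=0$ gives
$$E_b\tilde b=\alpha\Sigma\hat M.\tag{4.1}$$

**Large $v$.** By (4.1), $(1+v)\hat M=E_b\{M(1)+\alpha\tilde b\}$. The variable inside the expectation has mean zero and variance $1+v$. Therefore
$$\kappa\le\chi\le\frac1{1+v}.\tag{4.2}$$
No constant above $1/(1+v)$ is possible in Theorem-2, so $\kappa$ is asymptotically optimal as $v\to\infty$.

For a constant $h>0$, the law $P_h$ is obtained by shifting $\tilde b$ by $h/\alpha$ with the measurements held fixed. Hence $KL(P_0\|P_h)\le h^2/(2v)$. The quadratic growth of $\psi$ therefore cannot be improved either.

**Small $v$.** Take $\beta=0$, fix $D,\sigma,p$, and let $\alpha\to0$. Put $h(t)=e^{t/2}1\{t\le N\}$ and $H(t)=\int_0^th$. Then
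$$\langle h,Kh\rangle=E[H(T)^2\,\mathrm{Var}_b(e^{\alpha b})].$$
We have $T=\mathcal Ee^{-\alpha b}\to\mathcal E$, so $\|h\|^2\to N$. Dominated convergence in (3.1) gives $\mathrm{Var}_b(e^{\alpha b})/v\to1$ almost surely. By Fatou's lemma,
$$\liminf v^{-1}\langle h,Kh\rangle\ge4\int_0^N(1-e^{-t/2})^2dt\ge4N-16.$$
Since $N$ is arbitrary, this and Theorem-2 give $\|K\|\sim4v$. The constant 4 is optimal.

**Treatment effect.** Let $w=\pm1$ with equal probabilities and $\gamma=0$. Give the two arms $p_+$ and $p_-$ measurements, and let $\chi_\pm$ be the corresponding values of $\chi$. As $w$ is independent of $T$, we have $S^*_\gamma=w\hat M$. Projecting on the single nuisance score $\hat M$ gives
$$\frac{J_{\gamma\gamma}}{I_{\gamma\gamma}}\ge\frac{(\chi_++\chi_-)^2}{4\chi_+\chi_-}.$$
Let $p_+\to\infty$, so that $v$ is determined by the other arm. By (4.2), $\chi_+\to1$ and $\chi_-\le1/(1+v)$. The limit of the right side is therefore at least
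$$1+\frac{v^2}{4(1+v)}.$$
Thus the factor $(1+\kappa)^2/(4\kappa)$ in Theorem-4 is asymptotically exact as $v\to\infty$. Its excess over one has the correct order $v^2$ as $v\to0$.

**Marker mean.** Return to one arm, and allow any independent censoring. Equation (4.1) still holds, and gives
$$S^*_\beta=\frac p{\sigma^2}E_b(\bar y-\beta-b)=\frac RD(\bar y-\beta)-\alpha R\hat M.$$
The last term is a nuisance score. The term in $\bar y$ is orthogonal to all nuisance scores by (3.10), so it is the efficient score. Since $\mathrm{Var}(\bar y)=D/R$,
$$I_{\beta\beta}=\frac RD,\qquad \frac{J_{\beta\beta}}{I_{\beta\beta}}=1+\alpha^2DR\chi.$$
As $\sigma\to0$ we have $v\to0$, and Theorem-2 gives $\chi\to P(\delta=1)$. The ratio tends to $1+\alpha^2DP(\delta=1)$, which can be arbitrarily large. So part 2 of Theorem-4 has no analogue for $\beta$. For example, take $\alpha^2D=3$, no censoring, and the other components of $\theta$ known. The standard error computed from $J$ then tends to half the correct one.

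**Small variance alone is not enough.** Drop the measurements and take $\alpha=1$, $\beta=0$. In place of a Gaussian effect, let $e^b$ equal $\epsilon$ with probability $\epsilon$, and 1 otherwise. Then $\mathrm{Var}(b)\to0$ as $\epsilon\to0$.

The event time has density $f(t)=(1-\epsilon)e^{-t}+\epsilon^2e^{-\epsilon t}$ and distribution function $F$. Writing primes for time derivatives here, $Bh=(Hf)'(T)/f(T)$. Put $t_0=2\log(1/\epsilon)$, and choose $h=H'$ by
$$Hf=\min\Big\{\frac F{F(t_0-1)},\ 1,\ \frac{1-F}{1-F(t_0)}\Big\}.$$
Then $E(Bh)^2=1/F(t_0-1)+1/\{1-F(t_0)\}\sim1/\epsilon$. On $[t_0-1,t_0]$ we have $h=-f'/f^2$, and both $f$ and $-f'$ have order $\epsilon^2$. So $\|h\|^2$ is at least of order $\epsilon^{-2}$, and the retained fraction of information tends to zero.

## 5 Discussion

We have bounded the feedback in the implicit Breslow equation by a quantity that depends only on $\alpha$ and the linear mixed model (Theorem-2). The bound controls the inverse information operator, the rate of the profile iteration (Theorem-3) and the error of the explicit score (Theorem-4). For the block of baseline covariate effects this error is of order $v^2$. For the marker mean it can be large even with very precise measurements.

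The best constant at a fixed $v$ lies between $\kappa(v)$ and $1/(1+v)$, and we have identified it only in the two limits. Theorems 1 and 3 concern the iteration in $\Lambda$ at fixed $\theta$. They do not assert that the profile likelihood has a unique maximum in $\theta$.

## Supplementary Materials

### Proof of Theorem-2

A weight that is constant in time can be no larger than $1/\{1+vA(T)\}$ under (3.3), and this degenerates for long survivors. We concentrate the weight near the end of follow-up instead. Define the nonincreasing function
$$\omega_v(u)=(1-e^{u/2}/\xi)_+,\qquad u\ge0.$$
Direct integration gives
$$\int_0^\infty\frac{\omega_v}{1-\omega_v}\,du=2(\xi-1-\log\xi)=\frac1v,\qquad \int_0^\infty\omega_v(u)e^{-u}du=\kappa.\tag{S.1}$$

Take $\omega(t,b)=\omega_v(A[t,T])$, where $A[t,T]$ is the $dA$-mass of the closed interval. For continuous $\Lambda$, condition (3.3) follows from (S.1) by a change of variable. For a step function it also holds, because the integral in (3.3) is then a lower Riemann sum for the first integral in (S.1).

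Under A1 we have $A(T)\le\mathcal E$. For each $t$, almost surely $Y(t)=1\{C\ge t,\ \mathcal E>A(t)\}$. Given $\mathcal F$ and $Y(t)=1$, the excess $\mathcal E-A(t)$ is standard exponential. Since $\omega_v$ is nonincreasing,
$$E[Y(t)\omega_v(A[t,T])\mid\mathcal F]\ge E[Y(t)\omega_v\{\mathcal E-A(t)\}\mid\mathcal F]=\kappa\,E[Y(t)\mid\mathcal F].\tag{S.2}$$
By Fubini's theorem and (3.10), every nonnegative $\mathcal F$-measurable process $f$ therefore satisfies
$$E\int\omega f\,dA\ge\kappa\,E[\delta f(T)].\tag{S.3}$$

*Part 1.* Given $O$, the direction $h$ is a fixed function on $[0,T]$, and $KL(P_0\|P_h)=-E\ell(h)$. Apply (3.4) to $h$ truncated at $\pm N$, and let $N\to\infty$. The left side converges, because the integrand in (3.2) is dominated by $e^{|h(T)|+A(T)}$. The right side converges by dominated and monotone convergence, since $E_b\int|h|dA<\infty$ almost surely. So (3.4) holds for $h$.

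Take expectations, and use $EM(h)=0$ and (S.3) with $f=\psi(h)$. This gives the lower bound. The upper bound is Jensen's inequality in (3.2).

*Part 2.* For bounded $h$, (3.10) gives
$$E(Bh)^2=EM(h)^2-E\,\mathrm{Var}_bM(h)=E\Big[E_b\int h^2dA-\mathrm{Var}_bM(h)\Big].$$
This is at most $\|h\|^2$. By (3.5) and (S.3), it is at least $\kappa\|h\|^2$. Since $B$ is a contraction, both bounds extend to all directions of finite norm by truncation. The statements about $K$ follow from (3.11). ∎

### Proof of Theorem-3

Fix $v'>v$. As $z$ and $\nu$ are bounded, A2 holds with $v'$ throughout a neighbourhood of $\theta_0$. For $g=\omega_{v'}$ and for $g=1$, put
$$f_g(t;\theta,\Lambda)=Y(t)E_b\big[e^{X(t)}g(A[t,T])\big].$$
Insert (3.5), with the weight $\omega_{v'}(A[t,T])$, in (3.8). The fixed point equation says that $d_k=ne^{\hat\eta_k}E_{F_n}f_1(t_k)$, where $E_{F_n}$ is the sample mean. Hence, with probability tending to one,
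$$1-\rho_n\ge\min_k\frac{E_{F_n}f_{\omega_{v'}}(t_k;\theta_n,\hat\Lambda_{\theta_n,F_n})}{E_{F_n}f_1(t_k;\theta_n,\hat\Lambda_{\theta_n,F_n})}.\tag{S.4}$$

We show that both sample means converge uniformly in $t$. Let $|\theta-\theta_0|+\sup_{[0,\tau]}|\Lambda-\Lambda_0|\le\epsilon$ with $\epsilon$ small. Constants $c,c',c''$ below are uniform over this neighbourhood.

*Envelope.* By (3.1) and A4, $V\le c(1+|y|)$ on the unit ball, and $V\ge|b|^2/c-c(1+|y|)|b|$ everywhere. Split the posterior integral at $|b|=c'(1+|y|)$, with $c'$ large. This gives
$$\sup_tf_g\le E_be^{c(1+|b|)}\le e^{c''(1+|y|)}.$$
The bound is integrable, because $|y|$ has Gaussian tails.

*Continuity.* By integration by parts, $A[t,T]$ differs from its value at $(\theta_0,\Lambda_0)$ by at most $c\epsilon e^{c|b|}$, uniformly in $t$. The same bound holds for $e^{X(t)}$. The functions $g$ and $u\mapsto e^{-u}$ are bounded and Lipschitz on $[0,\infty)$. On $\{|y|\le N\}$ the posterior normalizing constant is bounded below. So on this set $f_g$ changes by at most $c_N\epsilon$, uniformly in $t$.

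These two facts allow us to replace the estimated parameters by the true ones in both sample means, with a uniform error $o_p(1)$. At the true value, $f_g$ is left-continuous with right limits and has an integrable supremum. Sample means of independent copies of such a process converge uniformly to their expectation (Andersen and Gill, 1982, Appendix III).

Finally, $Ef_1(t)\ge E[Y(\tau)e^{-c(1+|b|)}]>0$, and $Ef_{\omega_{v'}}(t)\ge\kappa(v')Ef_1(t)$ by (S.2). Thus (S.4) gives $\rho_n\le1-\kappa(v')+o_p(1)$. Let $v'\downarrow v$. ∎

### Proof of Theorem-4

By A3, $U^*$ is square integrable. Each of its three terms is orthogonal to $M(h)$ for every $h\in L^2(\mu)$:

- The first is orthogonal by (3.10) and the definition of $L_1/L_0$.
- The second has mean zero given the design, $b$ and $\mathcal E$, which determine $M(h)$.
- The third is $\mathcal F$-measurable.

Consequently
$$E[S^*Bh]=-E\,\mathrm{Cov}_b\{U^*,M(h)\}=\langle r,h\rangle.\tag{S.5}$$
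For bounded $h$ the second equality is Fubini's theorem, which applies because $A(T)\le\mathcal E$. The left side is a bounded functional of $h$. So the coordinates of $r$ lie in $L^2(\mu)$, and (S.5) holds on the whole space.

*Part 1.* By (3.11), (S.5) and Theorem-2, the projection of $S^*$ on the nuisance scores is $B(1-K)^{-1}r$, and the Neumann series converges. Hence
$$S_j-S_{\rm eff}=B(1-K)^{-1}K^jr.$$
For a vector $a$, write $r_a=a'r$. Orthogonality and (3.11) give
$$a'(J_j-I)a=\langle K^jr_a,(1-K)^{-1}K^jr_a\rangle.$$
The spectrum of $K$ lies in $[0,1-\kappa]$. This proves the bounds in terms of $G_j$, and also
$$J_j-I\le(1-\kappa)^{2j}(J-I).$$

It remains to bound $J-I$. Put $h=(1-K)^{-1}r_a$ and
$$s=a'(J-I)a=\langle r_a,h\rangle=\langle h,(1-K)h\rangle.$$
Since $E\,\mathrm{Var}_b(a'U^*)=a'(I_c-J)a$, Cauchy–Schwarz in (S.5) gives
$$s^2\le a'(I_c-J)a\,\langle h,Kh\rangle\le a'(I_c-J)a\,\frac{1-\kappa}{\kappa}\,s.$$
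Thus $\kappa(J-I)\le(1-\kappa)(I_c-J)$, which rearranges to $J-I\le(1-\kappa)(I_c-I)$.

*Part 2.* For a vector $a$, let $f(t)=a'\{w-L_{1,\gamma}(t)/L_0(t)\}$. This direction is orthogonal to $L^2(\mu)$. It satisfies $a'S^*_\gamma=Bf$ and $\|f\|^2=a'(I_c)_{\gamma\gamma}a$. For $h\in L^2(\mu)$, Theorem-2 gives
$$E\{B(f-h)\}^2\ge\kappa\|f-h\|^2\ge\kappa\|f\|^2.$$
Minimizing over $h$ proves the first inequality. The second follows from part 1.

For the third we use the classical argument for Wielandt's inequality. We may assume that $Bf$ and $Bh$ are nonzero. Scale $f$ and $h$ so that both scores have variance one and their correlation $c$ is nonnegative. Since $\|f-h\|=\|f+h\|$,
$$2-2c=E\{B(f-h)\}^2\ge\kappa\|f+h\|^2\ge\kappa(2+2c).$$
Hence $c\le(1-\kappa)/(1+\kappa)$. Projection on the nuisance scores therefore leaves at least a fraction $4\kappa/(1+\kappa)^2$ of the variance of $Bf$. The last inequality follows from (3.12). ∎

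### Proof of Theorem-5

If $\alpha=0$, then $X$ does not depend on $b$. So $r=0$ and $S^*=S_{\rm eff}$.

Let $\alpha\ne0$, and let $\beta_1$ be the coefficients of the subvector $z$ of $x$. The $\beta_1$-part of $\dot X$ is the nonrandom function $\alpha z$, which cancels against $L_1/L_0$. Up to terms that depend only on $O$,
$$U^*_{\beta_1}=-Qb,\qquad M(\alpha z)=\Sigma^{-1}b-\nabla V(b).$$
Integration by parts shows that $\mathrm{Cov}_b(b,\nabla V)$ is the identity matrix. Put $\Delta=\Sigma-\mathrm{Cov}_b(b)$. Then (S.5) gives
$$E[S^*_{\beta_1}\{B(\alpha z)\}']=-E[Q\Delta\Sigma^{-1}].$$
Multiply on the right by $D$ and take the trace. Since $\Sigma^{-1}DQ=Q+QDQ$, the result is
$$-E\,\mathrm{tr}\{\Delta(Q+QDQ)\}.\tag{S.6}$$

For a density proportional to $e^{-V}$ with $\nabla^2V$ positive definite, the inequality of Brascamp and Lieb (1976) gives $\mathrm{Cov}_b(b)\le E_b[(\nabla^2V)^{-1}]$. Here
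$$\nabla^2V=\Sigma^{-1}+\alpha^2\int zz'\,dA.$$
So $\Delta$ is always positive semidefinite. It is positive definite when $\int_0^Tzz'd\Lambda_0$ is nonsingular. By hypothesis this happens together with $Q\ne0$ with positive probability, so (S.6) is strictly negative. Thus $S^*$ is not orthogonal to the nuisance scores, and $S^*\ne S_{\rm eff}$. ∎
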